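# A Sharp Analysis of the Balancing Regularizer in Constrained Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much balancing is needed in nonconvex low-rank matrix recovery with incoherence constraints. Without constraints, the balancing regularizer can be dropped without creating spurious local minima. We show that this fails once the rows of the factors are confined to a ball of radius $\alpha$, even a very large one. If $\alpha_*$ is the largest row norm of the true factors, the critical regularization weight has order $(\alpha_*/\alpha)^4$. Above this order, and up to the customary weight, all local minima of a well-conditioned loss recover the truth up to the statistical error. The constants do not depend on the dimension, rank or condition number of the truth. Below this order, there can be local minima that are worse than the zero matrix. Spurious local minima also occur for the fully observed square loss and, with high probability, in matrix completion and one-bit matrix completion.

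## 1. Introduction

Low-rank matrix recovery asks for a matrix $X^*\in\mathbb R^{d_1\times d_2}$ of rank at most $r$, given a sample loss $\mathcal F$. Large instances are usually solved by writing the estimate as $UV^\top$ and searching over $Z=[U;V]\in\mathbb R^{(d_1+d_2)\times r}$. Zhang, Wang, Yu and Gu (2018) studied the landscape of

$$\min_{\|Z\|_{2,\infty}\le\alpha}\ \mathcal G(Z)=\mathcal F(UV^\top)+\frac\gamma4\|U^\top U-V^\top V\|_F^2. \tag{1.1}$$

The constraint keeps the estimate incoherent, and the regularizer keeps the two factors on the same scale. For a loss of curvature close to one, their theorem requires $\gamma$ to lie in a narrow window around $1/2$.

It is natural to suspect that this requirement is an artifact. Without the constraint, all critical points are balanced for every $\gamma>0$ (Zhu et al., 2018), and the landscape remains benign at $\gamma=0$ (Ha et al., 2020; Li et al., 2020). Moreover, (1.1) with $\gamma=0$ is the standard formulation of max-norm constrained estimation (Lee et al., 2010; Cai & Zhou, 2013). We therefore ask: *does the constrained problem need the regularizer, and if so, how much of it?*

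It does need it. An unbalanced factorization can press a few rows against the constraint, and these rows then block the way to the truth. The relevant parameter is the **slack** $K=\alpha^2/\alpha_*^2$, where $\alpha_*$ is the largest row norm of the balanced factors of $X^*$.

### 1.1. Contributions

- For every sufficiently well-conditioned loss, (1.1) has no spurious local minima when $C/K^2\le\gamma\le1/2$, where $C$ is an absolute constant (Theorem 3.5).
- The order $K^{-2}$ is optimal, already at rank one and for every loss condition number above one. At $\gamma=0$, neither a large slack nor extra columns restore the guarantee (Theorem 3.6).
- For the fully observed square loss, no constant slack can replace the regularizer, while a slack equal to the condition number of $X^*$ can (Theorem 3.8). The negative result carries over to noisy and one-bit matrix completion (Corollary 4.2).

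### 1.2. Related Work

The balancing regularizer appears in Tu et al. (2016), Zheng & Lafferty (2016) and Ge et al. (2017). Besides the landscape results cited above, Du et al. (2018) and Ma et al. (2021) showed that suitably initialized gradient descent does not need it. Sharp landscape thresholds are due to Zhang (2022) and McRae & Zhang (2026). These thresholds, and the results that remove the regularizer, concern problems without hard constraints on the factors.

For (1.1), the closest result is Theorem 3.8 of Zhang et al. (2018), whose lower limit on $\gamma$ does not decrease with $\alpha$. The closest negative result is that of Zhang (2025), who showed that nonnegativity constraints create spurious local minima for nearly isometric losses, whatever the positive balancing weight. The loss in our Theorem 3.6 has the same form as his: an isometry with one cross term.

Two ideas in our positive proof come from earlier work. Pairing the missing part of $X^*$ with the weakest direction of the estimate is standard (Ha et al., 2020; Zhang, 2022). Summing second-order conditions over directions corrected to be tangent to spheres follows Mei et al. (2017).

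### 1.3. Organization and Notation

Section 2 sets up the problem, Section 3 states the general results, Section 4 treats examples, and Section 5 concludes. Proofs are in the appendices.

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{2,\infty}$ for the Frobenius norm, spectral norm and largest row norm, and $|x|$ for the Euclidean norm. The rows of $U,V,Z$ are $u_i,v_i,z_i$. We write $A^+$ for the pseudoinverse and $\circ$ for the entrywise product. For symmetric $A$, the matrices $A_+$, $|A|$ and $\operatorname{sign}(A)$ are defined spectrally. The norm
$$\|A\|_{(r)}=\max\{\langle A,H\rangle:\operatorname{rank}H\le r,\ \|H\|_F\le1\}$$
is unitarily invariant. Finally, $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

## 2. Constrained Factorization with a Variable Balancing Weight

### 2.1. Generic Framework

Let $X^*=\bar U^*\Sigma^*\bar V^{*\top}\neq0$ be a compact singular value decomposition, with largest singular value $\sigma_1$ and condition number $\kappa$. Put
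$$U^*=\bar U^*(\Sigma^*)^{1/2},\qquad V^*=\bar V^*(\Sigma^*)^{1/2},\qquad \alpha_*=\|[U^*;V^*]\|_{2,\infty}.$$
The feasible set of (1.1) is denoted by $\mathcal D$, and row $i$ is *active* if $|z_i|=\alpha$. We always assume $K=\alpha^2/\alpha_*^2\ge1$, so the truth is feasible and pays no penalty.

### 2.2. Specific Examples

In the examples $d_1=d_2=d$, and there are $n$ independent observations $Y_l$.

**Matrix sensing.** Here $Y_l=\langle A_l,X^*\rangle+N(0,\nu^2)$, where $A_l$ has independent standard Gaussian entries. The loss is $\mathcal F(X)=\frac1{2n}\sum_l(\langle A_l,X\rangle-Y_l)^2$.

**Noisy matrix completion.** The positions $(j_l,k_l)$ are uniform and $Y_l=X^*_{j_lk_l}+N(0,\nu^2)$. The loss is $\mathcal F(X)=\frac{d^2}{2n}\sum_l(X_{j_lk_l}-Y_l)^2$.

**One-bit matrix completion.** The positions are uniform, and $Y_l\in\{\pm1\}$ equals $1$ with probability $(1+e^{-X^*_{j_lk_l}/\nu})^{-1}$. The loss is $\mathcal F(X)=\frac{4\nu^2d^2}{n}\sum_l\log(1+e^{-Y_lX_{j_lk_l}/\nu})$.

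## 3. Results for Generic Framework

Throughout, $\mathcal F$ is twice continuously differentiable. For $Z\in\mathcal D$ write
$$X=UV^\top,\quad \Gamma=-\nabla\mathcal F(X),\quad P=U^\top U,\quad Q=V^\top V,\quad D=P-Q.$$
The gradients of the active constraints are linearly independent. Theorems 12.1 and 12.5 of Nocedal & Wright (2006) therefore give the following.

**Lemma 3.1.** At a local minimizer of (1.1) there is a diagonal matrix $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$, with entries $\lambda_i\ge0$ that vanish on inactive rows, such that
$$\Gamma V=\Lambda_1U+\gamma UD,\qquad \Gamma^\top U=\Lambda_2V-\gamma VD. \tag{3.1}$$
Call $\dot Z=[\dot U;\dot V]$ *tangent* if $\langle z_i,\dot z_i\rangle=0$ on all active rows. Every tangent direction satisfies
$$2\langle\Gamma,\dot U\dot V^\top\rangle\le\nabla^2\mathcal F(X)[\dot X,\dot X]+\gamma\langle D,\dot U^\top\dot U-\dot V^\top\dot V\rangle+\frac\gamma2\|\dot D\|_F^2+\sum_i\lambda_i|\dot z_i|^2, \tag{3.2}$$
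where $\dot X$ and $\dot D$ are the derivatives of $X$ and $D$ along $\dot Z$.

**Remark 3.2.** Lemma 3.4 of Zhang et al. (2018) asserts the second-order condition for inward directions as well. This is not valid for general constrained problems: at the minimizer $z=1$ of $-z^4$ on $z^2\le1$, the Lagrangian has second derivative $-8$. We use tangent directions only and do not rely on their results.

We take their conditions on the loss, scaled so that $\mu=1-\delta$ and $L=1+\delta$.

**Condition 3.3 (Restricted Strong Convexity and Smoothness).** For all $W,Y$ of rank at most $6r$,
$$\frac{1-\delta}2\|Y-W\|_F^2\le\mathcal F(Y)-\mathcal F(W)-\langle\nabla\mathcal F(W),Y-W\rangle\le\frac{1+\delta}2\|Y-W\|_F^2.$$

**Condition 3.4.** $\|\nabla\mathcal F(X^*)\|_2\le\epsilon$.

**Theorem 3.5.** There are absolute constants $\delta_0,C>0$ with the following property. Suppose that Conditions 3.3 and 3.4 hold with $\delta\le\delta_0$, and that
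$$C/K^2\le\gamma\le1/2.$$
Then every local minimizer of (1.1) satisfies $\|UV^\top-X^*\|_F^2\le Cr\epsilon^2$. The same holds for every feasible point that satisfies the conclusions of Lemma 3.1.

**Theorem 3.6.** Let $0<\delta\le1/2$, $K\ge1$ and $r\ge1$. There are a rank-one $X^*$, a radius with slack $K$, and a quadratic loss satisfying Conditions 3.3 and 3.4 with $\epsilon=0$, such that for every
$$0\le\gamma\le\frac{\delta^6}{12000\,r^6K^2},$$
problem (1.1) has a local minimizer with $\|UV^\top-X^*\|_F>\|X^*\|_F$.

**Remark 3.7.** For each fixed $\delta\in(0,\delta_0]$, the two theorems identify the critical weight as $\Theta(K^{-2})=\Theta((\alpha_*/\alpha)^4)$ as $K\to\infty$. The case $r=1$ of Theorem 3.6 suffices for this. In that case the truth has condition number one and incoherence parameter $O(\delta^{-2})$, independently of $K$.

Theorem 3.6 uses a specially designed loss. The next result concerns the simplest loss. Let $\ell=\|[\bar U^*;\bar V^*]\|_{2,\infty}^2$.

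**Theorem 3.8.** Let $\mathcal F(X)=\frac12\|X-X^*\|_F^2$.

1. For every $K\ge1$ there are a matrix $X^*$ of rank $r=6$ with $\kappa=(16K)^8$, a radius with slack at least $K$, and $\gamma_0>0$, such that (1.1) has a local minimizer with $UV^\top\ne X^*$ for every $\gamma\in[0,\gamma_0]$.
2. If $\gamma=0$ and $\alpha^2\ge\sigma_1\ell$, then every local minimizer satisfies $UV^\top=X^*$.

**Remark 3.9.** Since $\sigma_1\ell\le\kappa\alpha_*^2$, slack $\kappa$ is enough in part 2. Thus, for this loss, the worst-case slack needed to replace the regularizer grows polynomially in $\kappa$.

## 4. Implications for Specific Examples

### 4.1. Results for Matrix Sensing

If $n\ge c_1rd$, then Condition 3.3 holds with $\delta\le\delta_0$ and Condition 3.4 holds with $\epsilon\lesssim\nu\sqrt{d/n}$, with probability at least $1-c_2e^{-c_3d}$ (Candès & Plan, 2011). Here $c_1,c_2,c_3$ are absolute constants. Theorem 3.5 gives the following.

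**Corollary 4.1.** On this event, for all $\alpha$ and $\gamma$ with $C/K^2\le\gamma\le1/2$, every local minimizer satisfies $\|UV^\top-X^*\|_F^2\lesssim\nu^2rd/n$.

### 4.2. Results for Noisy and One-Bit Matrix Completion

**Corollary 4.2.** Fix $K\ge1$, and let $r=6$ and $\alpha=1$. There are constants $b,\gamma_0,\nu_0>0$ and a sequence of rank-six matrices $X^*\in\mathbb R^{d\times d}$, with $d\to\infty$, such that the following holds. The slack is at least $K$, and the condition number and incoherence parameter do not depend on $d$. Consider noisy completion with fixed $\nu\ge0$, or one-bit completion with fixed $\nu\ge\nu_0$, and let $n/d\to\infty$. With probability tending to one, for every $\gamma\in[0,\gamma_0]$, problem (1.1) has a local minimizer with
$$\|UV^\top-X^*\|_F^2\ge b\,\|X^*\|_F^2.$$
The relative error of the global minimizers tends to zero in probability.

**Remark 4.3.** More data do not remove these local minima. The corollary does not concern the tuning of Zhang et al. (2018), who take $\gamma=1/2$ and the larger radius of Theorem 3.8(2) in their completion examples.

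## 5. Conclusions and Future Work

Incoherence constraints make the balancing regularizer necessary, and a weight of order $(\alpha_*/\alpha)^4$ is the right amount. We have not optimized constants, and Theorem 3.5 applies only when the slack exceeds an absolute constant. We leave open whether a very large $\gamma$ can be harmful, and which power of $\kappa$ is correct in Remark 3.9.

## A. Proof of Theorem 3.5

### A.1. Two Matrix Lemmas

In this appendix, $\Pi$ denotes an orthogonal projector. For any matrix $Y$,
$$\|Y\Pi Y^\top\|_F=\|\Pi Y^\top Y\Pi\|_F\le\|Y^\top Y\Pi\|_F.$$

**Lemma A.1.** For $A,B\succeq0$ there is $\Theta\succeq0$ such that $B\preceq(A+\Theta)^2$ and
$$2\langle A,\Theta\rangle+\|\Theta\|_F^2=\max_\Pi\big\{\langle B,\Pi\rangle-\|A\Pi\|_F^2\big\}.$$

*Proof.* Take $\Theta=(A^2+(B-A^2)_+)^{1/2}-A$. It is positive semidefinite because the square root is operator monotone. Both sides of the identity equal $\operatorname{tr}(B-A^2)_+$. ∎

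The second lemma splits a factor into a part with short rows and a part of small norm.

**Lemma A.2.** Let $M=AB^\top$ with $A^\top A=B^\top B$. Suppose $\|M-X^*J\|_F\le\zeta$ for some $J$ with $\|J\|_2\le1$. Then $A=A'+A''$, where $A'=U^*O$ with $\|O\|_2\le\sqrt2$, and
$$\|A''A''^\top\|_F,\quad\|A''B^\top\|_F,\quad\|U^{*\top}A''\|_F\ \le\ 2\zeta.$$

*Proof.* Let $W=U^*U^{*\top}$, so that $W^2=X^*X^{*\top}$ and $\|\Pi M\|_F\le\|W\Pi\|_F+\zeta$. Lemma A.1, applied to $2W$ and $MM^\top$, gives $Y=2W+\Theta$ with
$$MM^\top\preceq Y^2,\qquad4\langle W,\Theta\rangle+\|\Theta\|_F^2\le2\zeta^2.$$
Taking square roots gives $AA^\top\preceq Y$. Put $O=2U^{*\top}Y^+A$ and $A''=\Theta Y^+A$. Then $A=U^*O+A''$, and $\|O\|_2\le\sqrt2$ because $2W\preceq Y$. The three bounds follow from $A''A''^\top\preceq\Theta Y^+\Theta\preceq\Theta$ and $\|Y^+M\|_2\le1$. ∎

We also use the following consequence of the main inequality of Ando et al. (1987). For every unitarily invariant norm,
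$$\|(\phi\psi^\top)\circ M\|\le\|\phi\|_{2,\infty}\|\psi\|_{2,\infty}\|M\|. \tag{A.1}$$

### A.2. The Main Argument

Let $\eta$ be a sufficiently small absolute constant. Implicit constants below do not depend on $\eta$. Write
$$s=\sqrt\gamma,\qquad R=X^*-X,\qquad\omega=\|R\|_F,\qquad m=\alpha^2\operatorname{tr}\Lambda.$$
We assume $\delta\le\eta$, $Ks\ge\eta^{-2}$ and $\omega>\sqrt r\,\epsilon/\eta$, and derive a contradiction. This proves the theorem with $\delta_0=\eta$ and $C=\eta^{-4}$.

Condition 3.3 bounds the Hessian at matrices of rank at most $2r$, in directions of rank at most $4r$. By polarization and integration along the segment from $X$ to $X^*$, the matrix $E=\Gamma-R$ satisfies
$$\|E\|_{(r)}\le\delta\omega+\sqrt r\,\epsilon\le2\eta\omega. \tag{A.2}$$

**Step 1: the multipliers control the imbalance.** Computing $U^\top\Gamma V$ from both equations in (3.1) gives
$$\gamma(PD+DQ)=V^\top\Lambda_2V-U^\top\Lambda_1U.$$
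As in Powers & Størmer (1970), take the inner product with $\operatorname{sign}(D)$. Since $\|D\|_F^2=\langle P-Q,D\rangle$, we obtain
$$\gamma\|D\|_F^2\le\gamma\langle P+Q,|D|\rangle\le m. \tag{A.3}$$

**Step 2: the multipliers are small.** Put $\omega_1=\omega+\sqrt m$. For a projector $\Pi$ and $y=\|VV^\top\Pi\|_F$,
$$\|X\Pi\|_F^2=\langle Q+D,V^\top\Pi V\rangle\le y^2+y\sqrt m/s.$$
Hence $\|X^*\Pi\|_F^2\le2\omega^2+m+2y^2/s^2$. Apply Lemma A.1 to $2VV^\top/s$ and $X^{*\top}X^*$, and take square roots:
$$V^*V^{*\top}\preceq2VV^\top/s+\Theta_0,\qquad\|\Theta_0\|_F\le2\omega_1.$$

Next let $H=Q+\gamma D=(1-\gamma)Q+\gamma P$. Since $\gamma\le1/2$, we have $H\succeq Q/2$ and $H\succeq\gamma(P+Q)$. Let $B_0=\frac4KV^\top V^*V^{*\top}V$. For a projector $\Pi$ on $\mathbb R^r$, put $x=\|Q\Pi\|_F$. By (A.3), $x\le\|H\Pi\|_F+s\omega_1$, and so
$$\langle B_0,\Pi\rangle\le\frac8K\Big(\frac{x^2}s+\omega_1x\Big)\le32\eta^2\big(\|H\Pi\|_F^2+\gamma\omega_1^2\big).$$
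Lemma A.1 now gives $H_1=H+\Theta_1$ with $B_0\preceq H_1^2$ and $2\langle H,\Theta_1\rangle+\|\Theta_1\|_F^2\le32\eta^2\gamma\omega_1^2$. Therefore
$$\langle P+Q,\Theta_1\rangle+\|\Theta_1\|_F^2\lesssim\eta^2\omega_1^2. \tag{A.4}$$

Because $B_0\preceq H_1^2$, we can write $V^{*\top}V=OH_1$ with $\|O\|_2\le\sqrt K/2$. The rows of $U^*O$ have norm at most $\alpha/2$. Thus $\Delta=U-U^*O$ satisfies $\langle\Lambda_1U,\Delta\rangle\ge\frac12\alpha^2\operatorname{tr}\Lambda_1$. The first equation in (3.1) becomes
$$\Lambda_1U+\Delta H_1=U\Theta_1+EV. \tag{A.5}$$
By (A.2) and (A.4), for every $Y$,
$$|\langle U\Theta_1+EV,Y\rangle|\lesssim\eta\omega_1\|YH_1^{1/2}\|_F.$$
Taking $Y=\Delta$ gives $\|\Delta H_1^{1/2}\|_F\lesssim\eta\omega_1$ and $\alpha^2\operatorname{tr}\Lambda_1\lesssim\eta^2\omega_1^2$.

The same argument for $V$ gives a matrix $\Theta_2$ satisfying (A.4), and the same bound on $\Lambda_2$. Hence $m\lesssim\eta^2(\omega^2+m)$. For small $\eta$, this and (A.5) yield
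$$m\lesssim\eta^2\omega^2,\qquad|\langle\Lambda_1U,Y\rangle|\lesssim\eta\omega\|YH_1^{1/2}\|_F\quad\text{for all }Y. \tag{A.6}$$

**Step 3: the error is nearly orthogonal to the estimate.** Let $\Theta=\gamma|D|+\Theta_1+\Theta_2+\varepsilon I$, with $\varepsilon>0$ so small that
$$\langle P+Q,\Theta\rangle+\|\Theta\|_F^2\lesssim\eta^2\omega^2.$$
Append $r$ rows to each factor:
$$\tilde U=[U;\Theta^{1/2}],\qquad\tilde V=[V;\Theta^{1/2}],\qquad\tilde X=\tilde U\tilde V^\top.$$
Extend all other matrices by zeros as needed. Then $\tilde X$ has rank exactly $r$, and $\|\tilde X-X\|_F\lesssim\eta\omega$. Put $\tilde P=P+\Theta$ and $\tilde Q=Q+\Theta$, and note that $H_1\preceq\tilde Q$.

We have $RV=\Lambda_1U+\gamma UD-EV$. By (A.3), $|\gamma\langle UD,Y\rangle|\le\sqrt m\,\|Y\tilde Q^{1/2}\|_F$. Together with (A.2), (A.6) and the symmetric argument, this gives
$$\|R\tilde V\tilde Q^{-1/2}\|_F+\|R^\top\tilde U\tilde P^{-1/2}\|_F\lesssim\eta\omega.$$
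Let $\Pi_1,\Pi_2$ project onto the orthogonal complements of the ranges of $\tilde U,\tilde V$. Put $X_\perp=\Pi_1X^*\Pi_2=\Pi_1(X^*-\tilde X)\Pi_2$. The matrices $\tilde V\tilde Q^{-1/2}$ and $\tilde U\tilde P^{-1/2}$ have orthonormal columns, so
$$\|R-X_\perp\|_F+\|X^*-\tilde X-X_\perp\|_F\lesssim\eta\omega. \tag{A.7}$$

Let $\sigma$ be the $r$-th singular value of $\tilde X$, and let $x_1,\dots,x_r$ be the $r$ largest singular values of $X_\perp$. The nonzero singular values of $\tilde X+X_\perp$ are those of the two summands. Since $\operatorname{rank}X^*\le r$, the Eckart–Young theorem gives
$$\sum_j\min(\sigma,x_j)^2\lesssim\eta^2\omega^2.$$
Form $X_1$ from $X_\perp$ by keeping the singular values that are at least $\sigma/\sqrt\eta$. The squares of the discarded ones sum to $O(\eta\omega^2)$, so
$$\|R-X_1\|_F\lesssim\sqrt\eta\,\omega. \tag{A.8}$$
In particular $X_1\ne0$. Write $X_1=AB^\top$ with $A^\top A=B^\top B\succeq(\sigma/\sqrt\eta)I$.

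**Step 4: construction of tangent directions.** Write $\tilde X=U_bV_b^\top$, where $U_b^\top U_b=V_b^\top V_b$ is an $r\times r$ diagonal matrix with last entry $\sigma$. Then $\tilde U=U_bT$ and $\tilde V=V_bT^{-\top}$ for an invertible $T$.

Since $\Theta\succeq\gamma|D|$, we have $\frac\gamma2\tilde Q\preceq\tilde P\preceq\frac2\gamma\tilde Q$. Evaluating the identity $\tilde P=(T^\top T)\tilde Q(T^\top T)$ on eigenvectors of $T^\top T$ gives
$$\|T\|_2^2,\ \|T^{-1}\|_2^2\le\sqrt2/s,\qquad\text{hence}\qquad\alpha_*\|T^{\pm1}\|_2\lesssim\eta\alpha. \tag{A.9}$$

Let $J$ project onto the row space of $X_1$. By (A.7), $\|X_1-X^*J\|_F\lesssim\eta\omega$. Lemma A.2 and its transposed version therefore give
$$A=A'+A'',\qquad B=B'+B'',\qquad\text{with }\zeta\lesssim\eta\omega.$$
Applied to $\tilde X$ with $J=I$, they give
$$U_b=U'+U'',\qquad V_b=V'+V'',\qquad\text{with }\zeta\lesssim\omega.$$
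Expanding $A'B'^\top=(A-A'')(B-B'')^\top$ shows that $\|A'B'^\top-X_1\|_F\lesssim\eta\omega$. By (A.2) and (A.8),
$$\langle\Gamma,A'B'^\top\rangle\ge(1-O(\sqrt\eta))\,\omega^2. \tag{A.10}$$
We also have
$$\sigma\|A'\|_F^2\le\sqrt\eta\,\|A'B^\top\|_F^2\lesssim\sqrt\eta\,\omega^2. \tag{A.11}$$

Put $p=T^\top e_r$, so that $p^\top\tilde Qp=\sigma$. Let $c_i$ be the rows of $U''T=\tilde U-U'T$. By (A.9), $|c_i-u_i|\lesssim\eta\alpha$. On active rows we thus have $\langle c_i,u_i\rangle\ge\alpha^2/2$ and $|c_i|\le2\alpha$. Define
$$\phi_{ij}=A'_{ij}\,\frac{\langle p,u_i\rangle}{\langle c_i,u_i\rangle}$$
on active rows, and $\phi_{ij}=0$ elsewhere. Since $\|A'\|_{2,\infty}\le\sqrt2\alpha_*$, (A.9) gives $\|\phi\|_{2,\infty}\lesssim\eta$. Define $\psi$ in the same way from $B'$, $V''$ and $T^{-\top}$.

Let $a_j,b_j$ be the columns of $A',B'$. Let $\Phi_j,\Psi_j$ be the diagonal matrices formed from the $j$-th columns of $\phi,\psi$. Set
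$$\dot U_j=(a_je_r^\top-\Phi_jU'')T,\qquad\dot V_j=(b_je_r^\top-\Psi_jV'')T^{-\top}.$$
These directions vanish on the appended rows, and they are tangent by the choice of $\phi$ and $\psi$.

**Step 5: the second-order condition fails.** We sum (3.2) over $j$. For the left side,
$$\sum_j\dot U_j\dot V_j^\top=A'B'^\top-\operatorname{diag}(U''e_r)\phi B'^\top-A'\psi^\top\operatorname{diag}(V''e_r)+(\phi\psi^\top)\circ(U''V''^\top).$$
The matrices $A',B',U'',V''$ have spectral norm $O(\sqrt\omega)$. So the two middle terms have rank at most $r$ and Frobenius norm $O(\eta\omega)$. Also $\|\Gamma\|_{(r)}\lesssim\omega$ and $\|U''V''^\top\|_F\lesssim\omega$. By (A.1), applied to $\Gamma$ in the norm $\|\cdot\|_{(r)}$, the last term has inner product $O(\eta^2\omega^2)$ with $\Gamma$. With (A.10),
$$\sum_j\langle\Gamma,\dot U_j\dot V_j^\top\rangle\ge(1-O(\sqrt\eta))\,\omega^2. \tag{A.12}$$

Since $\gamma|D|\preceq\Theta$, the right side of (3.2) is at most a constant times
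$$\|\dot U\tilde V^\top\|_F^2+\gamma\|U^\top\dot U\|_F^2+\langle\Lambda_1,\dot U\dot U^\top\rangle,$$
plus the symmetric expression in $\dot V$. We bound the sums of these three terms.

*First term.* By (A.11),
$$\sum_j\|\dot U_j\tilde V^\top\|_F^2\lesssim\sigma\|A'\|_F^2+\eta^2\|U''V_b^\top\|_F^2\lesssim\sqrt\eta\,\omega^2.$$

*Second term.* Since $U_b^\top A=0$, the parts $a_jp^\top$ contribute
$$\gamma|p|^2\|\tilde U^\top A'\|_F^2\le2\|U_b^\top A''\|_F^2\lesssim\|U^{*\top}A''\|_F^2+\|U''U''^\top\|_F\|A''A''^\top\|_F\lesssim\eta\omega^2.$$
For the corrections,
$$\|U^\top\Phi_jU''T\|_F\le2\alpha^2\sum_i|\phi_{ij}|\le4|a_j|\,|Up|.$$
Since $\gamma|Up|^2\le2p^\top\tilde Qp=2\sigma$, they contribute $O(\sigma\|A'\|_F^2)=O(\sqrt\eta\,\omega^2)$.

*Third term.* For each row, the squared norms of that row in the matrices $\dot U_j$ sum to $O(\eta^2\alpha^2)$. The total is therefore $O(\eta^2m)$.

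The summed right side is thus $O(\sqrt\eta\,\omega^2)$. For small $\eta$ this contradicts (A.12). ∎

## B. Proof of Theorem 3.6

Set
$$\tau=\delta/\sqrt r,\qquad k=\lceil64rK^2/\tau^4\rceil,\qquad\alpha^2=K/k,\qquad k'=\lceil\tau^2/\alpha^4\rceil,$$
and $d_1=d_2=k+rk'$. Call a unit vector *flat* if its nonzero entries are equal. Choose flat vectors $a_0,\dots,a_r$ with disjoint supports of sizes $k,k',\dots,k'$. Choose flat vectors $b_0,\dots,b_r$ with disjoint supports of sizes $k,1,\dots,1$. Let $X^*=a_0b_0^\top$, so that $\alpha_*^2=1/k$. For $r=1$, the incoherence parameter is $d_1/k=O(\delta^{-2})$.

Write
$$(a_i^\top Xb_j)_{0\le i,j\le r}=\begin{pmatrix}y&g^\top\\h&Y\end{pmatrix},\qquad\mathcal F(X)=\frac12\|X-X^*\|_F^2+\tau(y-1)\operatorname{tr}Y.$$
The Hessian of $\mathcal F$ has eigenvalues $1$ and $1\pm\delta$, and $\nabla\mathcal F(X^*)=0$.

Consider the compact set $\mathcal R=\{Z\in\mathcal D:\|Y-\tau I\|_F\le\tau/2\}$. On $\mathcal D$, the entries of $X$ are bounded by $\alpha^2$, so $|g|\le\alpha^2\sqrt{kr}\le\tau^2/8$. On $\mathcal R$, the bound $\operatorname{rank}X\le r$ forces $y=g^\top Y^{-1}h$. Hence $|y|\le\tau|h|/4$. Also $0\le\tau\operatorname{tr}Y\le1$ on $\mathcal R$. Therefore
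$$\mathcal F(X)\ge\frac{1-\delta^2}2+\frac12\|Y-\tau I\|_F^2+\frac{|h|^2}2-|y|\ge\frac{1-\delta^2}2+\frac12\|Y-\tau I\|_F^2-\frac{\tau^2}{32}.$$
Where $\|Y-\tau I\|_F=\tau/2$, this gives $\mathcal G\ge(1-\delta^2)/2+3\tau^2/32$.

The point $U=(\tau/\alpha)[a_1,\dots,a_r]$, $V=\alpha[b_1,\dots,b_r]$ lies in $\mathcal R$ and has loss $(1-\delta^2)/2$. Since $k\le65rK^2/\tau^4$, its penalty is at most
$$\frac\gamma4\,r\Big(\frac{65rK}{\tau^2}\Big)^2<\frac{3\tau^2}{32}.$$
A minimizer of $\mathcal G$ over $\mathcal R$ thus has $\|Y-\tau I\|_F<\tau/2$, and it is a local minimizer of (1.1). Its error satisfies
$$\|X-X^*\|_F^2\ge(1-y)^2+\frac{16y^2}{\tau^2}+\|Y\|_F^2\ge1-\frac{\tau^2}{16}+\frac{\tau^2}4>1.\qquad∎$$

## C. Proofs of Theorem 3.8 and Corollary 4.2

### C.1. A Barrier for the Square Loss

Let $\alpha=1$, $r=6$, $d_1=d_2=d$ and $f(Z)=\|UV^\top-X^*\|_F^2/d^2$.

**Proposition C.1.** For every $K\ge1$ there are $b>0$ and a rank-six square matrix $X_0^*$, with $\kappa=(16K)^8$ and $\alpha_*^2\le1/K$, that have the following property. For every integer $q\ge1$ and $X^*=X_0^*\otimes\mathbf 1_q\mathbf 1_q^\top$, there are a compact set $\mathcal R\subset\mathcal D$ and a point $Z_0\in\mathcal R$ such that

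- $f\ge b$ on $\mathcal R$;
- $f\ge f(Z_0)+b$ on the boundary of $\mathcal R$ relative to $\mathcal D$.

The proof uses a standard view of the max-norm. After a change of basis, the constraint places the rows of one factor in an ellipsoid and the rows of the other in its polar. We build a pair of ellipsoids that misses some true rows and that no small deformation improves.

*Proof.* **Step 1: an explicit configuration.** Let $t=1/(16K)$ and $\Sigma=\operatorname{diag}(1,t^6,t^8,1,t^6,t^8)$. The matrices
$$M=\sqrt t\begin{pmatrix}-2t^6&2+4t^4\\0&t^{-3}\\1&-2t^{-2}\end{pmatrix},\qquad N=\sqrt t\begin{pmatrix}0&t^{-1}\\2&-t^2\\t^{-1}&2t^5\end{pmatrix}$$
satisfy $M^\top N=I_2$. Form $B\in\mathbb R^{6\times6}$ by appending a basis of $\ker(N\oplus M)^\top$ to the columns of $M\oplus N$. Then $B$ is invertible, and the first four columns of $B^{-\top}$ are $N\oplus M$.

In $\mathbb R^4\times\{0\}\subset\mathbb R^6$, take
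$$x_1=(0,1,0,0),\qquad x_2=(0,0,1,t^2),\qquad x_\pm=(\sqrt{1+t^2},0,\mp t,\pm t).$$
Obtain $y_1,y_2,y_\pm$ by exchanging the first two coordinates with the next two. With weights $\pi_1=t^2(1+t^2)$, $\pi_2=1$ and $\pi_\pm=1/2$,
$$\sum_i\pi_ix_ix_i^\top=(1+t^2)\operatorname{diag}(1,t^2,1,t^2,0,0)=\sum_i\pi_iy_iy_i^\top. \tag{C.1}$$
Direct multiplication gives $|Bx_\pm|=|B^{-\top}y_\pm|<2\sqrt t$.

Put $\rho_1=t$ and $\rho_2=t^7$. For $i=1,2$ define
$$u_i^*=\frac{Bx_i+\rho_i\Sigma^{-1}B^{-\top}x_i}{|x_i|},\qquad v_i^*=\frac{B^{-\top}y_i+\rho_i\Sigma^{-1}By_i}{|y_i|}.$$
The large entries cancel:
$$u_1^*=\sqrt t\,(3+4t^4,0,0,0,0,0),\qquad|x_2|\,u_2^*=\sqrt t\,(0,0,0,\ t+2t^9+2t^{13},\ 3-t^4,\ 2t^7).$$
The vectors $v_i^*$ are the same with their two halves exchanged. All four have norm at most $4\sqrt t=K^{-1/2}$.

**Step 2: a barrier among ellipsoids.** For symmetric $S$ with $\|S\|_F<1$, define
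$$\mathcal E_S=\{Bz:z^\top(I+S)z\le1\},\qquad\mathcal E_S'=\{B^{-\top}z:z^\top(I+S)^{-1}z\le1\}.$$
Measure distances in the norm $|u|_\Sigma=(u^\top\Sigma u)^{1/2}$, and put
$$\psi_0(S)=\sum_{i=1,2}\frac{\pi_i|x_i|^2}{\rho_i}\big[\operatorname{dist}^2(u_i^*,\mathcal E_S)+\operatorname{dist}^2(v_i^*,\mathcal E_S')\big].$$
This function is continuous. By weak duality,
$$\operatorname{dist}^2(u_i^*,\mathcal E_S)\ge\min_z\big\{|Bz-u_i^*|_\Sigma^2+\rho_i(z^\top(I+S)z-1)\big\}.$$
The right side is smooth in $S$. At $S=0$ its minimizer is $x_i/|x_i|$, so the two sides are equal and positive there. The same reasoning applies to $v_i^*$. Hence $\psi_0(0)>0$ and
$$\psi_0(S)\ge\psi_0(0)+\mathcal L(S)-O(\|S\|_F^2),$$
where, by (C.1),
$$\mathcal L(S)=\sum_{i=1,2}\pi_i(x_i^\top Sx_i-y_i^\top Sy_i)=\frac12\sum_\pm(y_\pm^\top Sy_\pm-x_\pm^\top Sx_\pm).$$

Let $\mathcal H$ be the set of unit vectors with $|Bz|\le4\sqrt t$, and let $\mathcal H'$ be the set of unit vectors with $|B^{-\top}z|\le4\sqrt t$. Consider the closed cone
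$$\mathcal S=\{S:\ z^\top Sz\le0\text{ on }\mathcal H,\ \ z^\top Sz\ge0\text{ on }\mathcal H'\}.$$
On $\mathcal S$ we have $\mathcal L\ge0$. If $\mathcal L(S)=0$ there, then $x_+$ is a local maximizer of $z\mapsto z^\top Sz$ on $\mathbb R^6$, so $S\preceq0$. Likewise $y_+$ is a local minimizer, so $S=0$. By compactness, $\mathcal L(S)\ge c\|S\|_F$ on $\mathcal S$ for some $c>0$.

We can therefore fix $\varepsilon\in(0,1)$ such that $\psi_0>0$ for $\|S\|_F\le\varepsilon$, and such that the compact set
$$\mathcal T=\{S:\|S\|_F=\varepsilon,\ \psi_0(S)\le\psi_0(0)\}$$
does not meet $\mathcal S$.

If $S\notin\mathcal S$, then $\mathcal E_S$ misses a point of $B\mathcal H$, or $\mathcal E_S'$ misses a point of $B^{-\top}\mathcal H'$. The second case uses $(I+S)^{-1}\succeq I-S$. By compactness, finitely many such points account for all $S\in\mathcal T$. These points have norm at most $4\sqrt t$, and their distances vanish at $S=0$. Add their squared distances to $\psi_0$ with a large weight. The resulting function $\psi$ satisfies
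$$\min_{\|S\|_F\le\varepsilon}\psi(S)>0,\qquad\min_{\|S\|_F=\varepsilon}\psi(S)>\psi(0). \tag{C.2}$$
Both inequalities survive rational approximation and rescaling of the weights. We may thus take all weights to be positive integers.

**Step 3: the matrix.** Use the points in $\psi$ as rows of $U^*$ and $V^*$, repeated according to their weights. For large $\theta$, append further rows so that
$$U^{*\top}U^*=V^{*\top}V^*=\theta\Sigma.$$
A positive semidefinite matrix is a sum of outer products of arbitrarily short vectors. The new rows can therefore be taken of norm at most $4\sqrt t$, and inside $\mathcal E_0$ and $\mathcal E_0'$ respectively. Add zero rows to equalize the dimensions, and put $X_0^*=U^*V^{*\top}$. This factorization is balanced, so $\alpha_*^2\le1/K$ and $\kappa=t^{-8}$.

Now repeat every row $q$ times. Write
$$\|Y\|_\Sigma^2=\operatorname{tr}(Y\Sigma Y^\top)/q,\qquad g(Z)=\|UV^\top-X^*\|_F^2/(q^2\theta).$$
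For $Z\in\mathcal D$, let $T=(U^*)^+U$ and $S=B^\top TT^\top B-I$. Define $\mathcal R=\{Z\in\mathcal D:\|S\|_F\le\varepsilon\}$. This set is compact, and $\|S\|_F=\varepsilon$ on its relative boundary.

On $\mathcal R$ the matrix $T$ is invertible. Write $UT^{-1}=U^*+E_1$ and $VT^\top=V^*+E_2$. The rows of these two matrices lie in $\mathcal E_S$ and $\mathcal E_S'$ respectively, so
$$\|E_1\|_\Sigma^2+\|E_2\|_\Sigma^2\ge\psi(S).$$
Since $U^{*\top}E_1=0$, the two terms in $X-X^*=U^*E_2^\top+E_1(V^*+E_2)^\top$ are orthogonal. Hence
$$g(Z)\ge\|E_2\|_\Sigma^2+\|E_1\|_\Sigma^2\big(1-t^{-8}\theta^{-1/2}\|E_2\|_\Sigma\big)_+^2.$$
It follows that, uniformly in $q$ and $Z\in\mathcal R$,
$$g(Z)\ge\min\big\{\psi(0)+1,\ (1-O(\theta^{-1/2}))\,\psi(S)\big\}. \tag{C.3}$$

To define $Z_0$, replace each row of $U^*$ and $V^*$ by its nearest point in $\mathcal E_0$ or $\mathcal E_0'$. Call the results $\hat U$ and $\hat V$, and set $Z_0=[\hat UB^{-\top};\hat VB]\in\mathcal D$. The modified rows do not depend on $\theta$. Hence $g(Z_0)=\psi(0)+O(1/\theta)$ and $S(Z_0)=O(1/\theta)$, and neither depends on $q$.

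Fix $\theta$ large. Then $Z_0\in\mathcal R$, and (C.2) and (C.3) give both claims for $g$. The ratio $f/g$ is a constant independent of $q$, which completes the proof. ∎

### C.2. Proofs of Theorem 3.8(1) and Corollary 4.2

Take the instances of Proposition C.1. Suppose that $2\mathcal G/d^2$ is within $b/3$ of $f$ on $\mathcal D$, up to an additive constant. Then a minimizer of $\mathcal G$ over $\mathcal R$ avoids the relative boundary, so it is a local minimizer of (1.1). Its squared error is at least $bd^2\ge b\|X^*\|_F^2$.

On $\mathcal D$ we have $\|D\|_F^2\le2d^2$. The regularizer therefore contributes at most $\gamma$ to $2\mathcal G/d^2$. Taking $\gamma_0=b/9$ proves Theorem 3.8(1).

For the corollary, put $f_n(Z)=2(\mathcal F(X)-\mathcal F(X^*))/d^2$. In noisy completion, $\mathbb Ef_n=f$. In the one-bit model, the function $x\mapsto4\nu^2\log(1+e^{\mp x/\nu})$ has second derivative in $[1-1/(4\nu^2),1]$ for $|x|\le1$, and the expected loss is stationary at $X^*$. Hence
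$$(1-1/(4\nu^2))\,f\le\mathbb Ef_n\le f.$$
As $f\le4$, the difference is at most $b/9$ when $\nu\ge\nu_0=3/\sqrt b$.

It remains to show that $\sup_{\mathcal D}|f_n-\mathbb Ef_n|\to0$ in probability. For $\xi\in(0,1)$, the set $\mathcal D$ has a $\xi$-net in $\|\cdot\|_{2,\infty}$ with at most $(3/\xi)^{12d}$ points. At each point, $f_n$ is an average of $n$ independent sub-Gaussian variables, whose parameter depends only on $\nu$. Since $n/d\to\infty$, a union bound gives uniform convergence on the net.

Passing to the net changes each entry of $X$ by at most $2\xi$. It thus changes $f_n$ by at most $\xi$ times a random variable whose mean is bounded in terms of $\nu$. Letting $\xi\to0$ proves uniform convergence, and the local minimizers exist as claimed.

Finally, the truth is feasible and pays no penalty, so every global minimizer has $f_n\le0$. Uniform convergence gives $f\to0$ there, while $\|X^*\|_F^2/d^2$ is a positive constant. ∎

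### C.3. Proof of Theorem 3.8(2)

Let $R=X^*-X$. With $\gamma=0$, (3.1) reads $RV=\Lambda_1U$ and $R^\top U=\Lambda_2V$. We first show that $\Lambda=0$.

Let $X_i$ and $X_i^*$ denote the $i$-th rows of $X$ and $X^*$. Then
$$\lambda_i\alpha^2=\langle X_i^*-X_i,X_i\rangle\le|X_i^*|^2/4\le\sigma_1^2\ell/4.$$
The same holds for columns, so $\|\Lambda\|_2\le\sigma_1/4$.

Put $M=U^\top\Lambda_1U=V^\top\Lambda_2V$ and
$$N=\Lambda_1UM^+V^\top\Lambda_2,\qquad\hat N=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}.$$
Then $NV=RV$ and $N^\top U=R^\top U$. Also $\hat N=\Lambda^{1/2}O\Lambda^{1/2}$ with $\|O\|_2\le1$. It follows that
$$\pm\hat N\preceq\Lambda,\qquad\hat N^2\preceq(\sigma_1/4)\Lambda.$$

For each singular triple $(y,a,b)$ of $X$ with $y>0$, put $w=[a;b]$. Then $\hat Nw=[X^*b;X^{*\top}a]-yw$, and
$$\alpha^2\operatorname{tr}\Lambda=2\langle N,X\rangle=\sum y\,w^\top\hat Nw. \tag{C.4}$$
A term of this sum can be positive only if $y<\sigma_1$.

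Let $\Pi=\bar U^*\bar U^{*\top}\oplus\bar V^*\bar V^{*\top}$, and split $w$ into $w_1=\Pi w$ and $w_2=w-w_1$. Since $w_2^\top\hat Nw=-y|w_2|^2$,
$$w^\top\hat Nw-w_1^\top\hat Nw_1=w_1^\top\hat Nw_2-y|w_2|^2=-2y|w_2|^2-w_2^\top\hat Nw_2.$$
If $y\ge\sigma_1/8$, the last expression is nonpositive. If $y<\sigma_1/8$, the middle expression is at most
$$\frac{|\hat Nw_1|^2}{4y}\le\frac{\sigma_1}{16y}\,w_1^\top\Lambda w_1.$$
In either case, a positive term of (C.4) is strictly less than $\sigma_1w_1^\top\Lambda w_1$. The vectors $a$ are orthonormal, and so are the vectors $b$. If $\Lambda\neq0$, summing therefore gives
$$\alpha^2\operatorname{tr}\Lambda<\sigma_1\operatorname{tr}(\Pi\Lambda)\le\sigma_1\ell\operatorname{tr}\Lambda,$$
which contradicts $\alpha^2\ge\sigma_1\ell$.

Hence $RV=0$ and $R^\top U=0$, so $\operatorname{rank}X^*=\operatorname{rank}X+\operatorname{rank}R$. Suppose $R\ne0$. Then one factor, say $V$, has a unit kernel vector $p$. Replace $U$ by $U(I-\xi pp^\top)$ for small $\xi>0$. This preserves feasibility, the product $X$ and local minimality, and the multipliers remain zero. Every active row is now orthogonal to $p$.

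Let $a,b$ be leading singular vectors of $R$. The direction $\dot U=h\,ap^\top$, $\dot V=bp^\top$ is tangent for every $h$. Inequality (3.2) gives $2h\|R\|_2\le|Up|^2$, which fails for large $h$. Thus $R=0$. ∎
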